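# Covariant priors and the shape of the model boundary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mana and Palmisano proposed to remove the Stein paradox by bounding the domain of $m$ Gaussian means and averaging over its location and size, with every prior set by the Jeffreys rule. The rule does not set the shape of the domain. This paper finds all the shapes that work, among the centrally symmetric convex bodies whose ratio of circumradius to inradius is $e^{o(m)}$. The posterior of the mean power is consistent, uniformly over means of bounded power, if and only if the projection of the body on the space of contrasts is asymptotically a Euclidean tube whose volume radius equals its inradius. The same condition is necessary and sufficient for the variance in the corresponding Neyman–Scott model. The cube fails it, while some bodies far from every cylinder satisfy it.

## 1 Introduction

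When many Gaussian means are given a uniform prior, the posterior of their mean square settles on a wrong value [Stein (1959)]. The Jeffreys prior fails similarly for the common variance of paired measurements [Neyman and Scott (1948)]. Reference priors repair these inferences by adapting the prior to the measurand [Bernardo (1979); Berger et al. (1998)].

Mana and Palmisano (2015) sought a remedy that does not depend on the measurand. In the Stein problem, they confined the means to a cube of unknown centre and side, on which the Jeffreys prior is a product of gate functions. They then applied the Jeffreys rule to the two hyper-parameters. Their calculation replaced the gates by Gaussians, and they left open whether this matters. Behind that point lies a wider question. Covariance supplies priors for the position and size of the boundary, but says nothing about its shape. *Which shapes remove the paradoxes?*

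The closest result known to us is by Finocchio and Schmidt-Hieber (2020). In a model that includes the Neyman–Scott one, they proved that no fixed proper i.i.d. prior on the means gives a consistent variance, whereas Gaussian scale mixtures do. They also linked the variance posterior to the posterior residual, a link that we exploit. Ritov et al. (2014) discuss failures of natural priors for quadratic functionals, and Wakayama (2026) treats the variance under sparse priors. Gao and You (2026) study the risk of radial power priors, and Neykov (2025) that of a uniform prior on a fixed ellipsoid. None of these works classifies the shapes.

This paper gives a necessary and sufficient condition for symmetric convex boundaries of subexponential eccentricity, consistency being required uniformly over means of bounded power. No product structure, exchangeability, or smoothness is assumed. The condition is the same for the two paradoxes.

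Section 2 states the result. Sections 3 and 4 reduce the hierarchy to a prior that behaves like a negative power of a norm. Consistency forces this prior to be nearly harmonic, like the Euclidean prior of Stein (1981), though only at points that the data can reach. Section 5 turns this partial information into geometry. Section 6 analyses the paradoxes and examines particular boundaries.

## 2 Background

Let $X_1,\dots,X_m$ be independent Gaussian data with means $\mu_i$ and unit variance, and let $\theta^2=\sum\mu_i^2/m$. Put $d=m-1$. Let $H$ be the $d$-dimensional space of vectors whose entries sum to zero, $P$ the orthogonal projection on $H$, and $B$ the unit ball of $H$.

For each $m$, the shape is a convex body $D=-D\subset\mathbb R^m$ such that
$$\text{circumradius}(D)/\text{inradius}(D)=e^{o(m)}. \tag{2.1}$$
The model $\mathcal M_{ba}$ confines $\mu$ to $b\mathbf 1+a\sqrt d\,D$, where $b\in\mathbb R$ and $a>0$. Its Jeffreys prior is uniform. The models are averaged with the Jeffreys prior of the marginal likelihood $Z(X|b,a)$.

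In the Neyman–Scott version, each mean is measured twice with unknown variance $\zeta$. The means have the same domains, and the Jeffreys rule is applied to the marginal likelihood of $(b,a,\zeta)$. (In their own analysis of this paradox, Mana and Palmisano bounded the variance instead of the means.)

Let $K=PD$, let $N$ be the norm whose unit ball is $K$, and let $r$ be the inradius of $K$. By covariance, rescaling $D$ has no effect, so we fix
$$\operatorname{vol}K=\operatorname{vol}B .$$
Then $r\le1$, and $D$ lies between the centred balls of radii $1/M$ and $M$, for some $M=e^{o(d)}$.

An estimate is *consistent* if its error tends to zero in probability, uniformly over $\theta^2\le R$ for every $R$. A posterior is consistent if its mass outside any fixed distance from the true value does the same. In the Neyman–Scott problem, this is required for each fixed true $\zeta>0$.

**Theorem.** *Under (2.1), the following statements are equivalent.*

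1. *The posterior mean of $\theta^2$ is consistent.*
2. *The posterior of $\theta^2$ is consistent.*
3. *The Neyman–Scott posterior of $\zeta$ is consistent.*
4. *The following two conditions hold:*
$$r\to1, \tag{V}$$
$$\text{for all }\varepsilon,R>0,\qquad K\cap RB\subset\varepsilon K+(1+\varepsilon)B\quad\text{for all large }d. \tag{T}$$

Condition (V) says that the inscribed ball fills $K$ up to a volume factor $e^{o(d)}$. Condition (T) says that, within any fixed distance from the origin, $K$ is a tube of unit radius around an arbitrarily small copy of itself.

Below, $\xi$ is a centred Gaussian vector in $H$ with covariance $\mathrm{Id}/d$, and $\gamma_t$ is the density of $\sqrt t\,\xi$. The ball of centre $x$ and radius $\rho$ is $B(x,\rho)$. The dimension is large, and constants $C$ do not depend on it. Terms $o(\cdot)$ are uniform when points range over a ball of fixed radius and variances over a compact subset of $(0,\infty)$. Terms $o_P(\cdot)$ are uniform in the centre $y$ of the data, when $y$ is bounded.

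## 3 Covariant priors

Write $X=b\mathbf 1+aU+e$, where $U$ is uniform on $\sqrt d\,D$ and $e$ is standard Gaussian. The Fisher matrix $J$ of $Z(X|b,a)$ does not depend on $b$. It is diagonal, because the $b$ score is odd and the $a$ score is even under reflection about $b\mathbf 1$.

The scores are conditional expectations of $\langle\mathbf 1,e\rangle$ and $\langle U,e\rangle$, so $J_{bb}\le m$ and $J_{aa}\le dM^2$. The Cramér–Rao inequality for $\langle\mathbf 1,X\rangle$ and $|X|^2$, at $b=0$, gives
$$J_{bb}\ge\frac{m}{1+a^2dM^2},\qquad J_{aa}\ge\frac{(2a\,\mathrm E|U|^2)^2}{8(a^4d^2M^4+3m^2)} .$$
The squared gauge of a uniform point of a convex body has mean $m/(m+2)$, so $\mathrm E|U|^2\ge d/(2M^2)$. Hence the hyper-prior $w(a)=\sqrt{J_{bb}J_{aa}}$ satisfies, uniformly in $a$,
$$e^{-o(d)}a(1+a)^{-3}\le w(a)\le e^{o(d)}. \tag{3.1}$$

Put $x=PX/\sqrt d$ and $y=P\mu/\sqrt d$, so that $x=y+\xi$. Since the hyper-prior is flat in $b$, the average $\bar\mu$ has posterior $\mathcal N(\bar X,1/m)$, independently of $y$. Since $\theta^2=\bar\mu^2+(d/m)|y|^2$, only the inference about $|y|^2$ is at stake.

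Let $q$ be the density of $PU/\sqrt d$. It is proportional to a chord length, so it is even and concave on $K$. Therefore $(1-N)q(0)\le q\le q(0)$ on $K$, and integration gives $1\le q(0)\operatorname{vol}B\le m$. The prior of $y$ is
$$\pi(y)=\operatorname{vol}B\int_0^\infty w(a)\,a^{-d}q(y/a)\,\mathrm da .$$
Uniformly in all $y$ and $a>0$,
$$e^{-o(d)}\frac{a^{2-d}}{(1+a)^3}\mathbf 1_{aK}(y)\le\pi(y)\le e^{o(d)}\int_0^\infty \tau^{-d}\mathbf 1_{\tau K}(y)\,\mathrm d\tau\le e^{o(d)}N(y)^{1-d}. \tag{3.2}$$
For the lower bound, retain only the sizes between $(1+1/d)a$ and $(1+2/d)a$.

## 4 Model evidence

It is useful to let the noise variance $t$ vary. The averaged evidence is $f_t=\pi*\gamma_t$, and the posterior is $\Pi_t(\mathrm dz|x)=\pi(z)\gamma_t(x-z)\,\mathrm dz/f_t(x)$. We write $Y$ for a draw from it. Define
$$g(a)=\int_K\gamma_t(x-az)\,\mathrm dz=a^{-d}\Pr(x+\sqrt t\,\xi\in aK),\qquad u_t(x)=-\frac1d\log\sup_{a\ge0}g(a).$$
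Thus $u_t$ measures the evidence of the best size. It obeys the exact scaling law
$$u_{\lambda^2t}(\lambda x)=u_t(x)+\log\lambda. \tag{4.1}$$
Since $g(0)\le\sup g\le\gamma_t(0)\operatorname{vol}B$, the Stirling formula gives
$$\tfrac12(\log t-1)-o(1)\le u_t(x)\le\tfrac12(\log t-1+|x|^2/t)+o(1). \tag{4.2}$$
The function $\beta\mapsto-u_{1/\beta}(x)-\frac12\log\beta$ is convex. By (4.2), $u_t(x)$ is therefore Lipschitz in $t$ on compact sets, uniformly in $d$ and bounded $x$.

**Lemma 1.** $f_t(x)=\exp[-d\,u_t(x)+o(d)]$.

*Proof.* We have $g(0)\ge A^{-d}$ for some constant $A\ge1$, while $g(a)\le a^{-d}$. For $a\le a_0=1/(dM)$, we have $g(a)=e^{O(1)}g(0)$. So $\sup g$ is attained, up to a constant factor, in $[a_0,A]$, and (3.2) gives the lower bound on $f_t$. The upper bound follows from (3.2) and $\int_0^\infty g\le2A\sup g$. ∎

The posterior average of $\gamma_{t'}(x-Y)/\gamma_t(x-Y)$ is $f_{t'}(x)/f_t(x)$. Hence
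$$\frac1d\log\mathrm E_{\Pi_t}\exp\Big[\frac d2\Big(\frac1t-\frac1{t'}\Big)|x-Y|^2\Big]=u_t(x)-u_{t'}(x)+\frac12\log\frac{t'}t+o(1). \tag{4.3}$$
With $t=1$ and $t'=2$, this gives
$$\Pi_1(|x-Y|^2>C+\tau\,|\,x)\le e^{-d\tau/4}\qquad(\tau\ge0). \tag{4.4}$$

Averaging over the size makes the residual orthogonal to the signal, whatever the shape.

**Lemma 2.** $\mathrm E_{\Pi_1}\big|\,|Y|^2+|x-Y|^2-|x|^2\,\big|=o(1)$.

*Proof.* Fix $\lambda=1+\delta>0$. By Lemma 1 and (4.1),
$$\int\pi(z)\gamma_1(x-\lambda z)\,\mathrm dz=\lambda^{-d}f_{1/\lambda^2}(x/\lambda)=e^{o(d)}f_1(x).$$
Equivalently, $\mathrm E_{\Pi_1}\exp\{d[\delta\langle x-Y,Y\rangle-\delta^2|Y|^2/2]\}=e^{o(d)}$. Apply the Markov inequality on $\{|Y|\le C\}$, with small $\delta$ of either sign. It shows that $\langle x-Y,Y\rangle\to0$ in posterior probability. The tail bound (4.4) gives convergence in mean. ∎

We shall also use a standard change of measure.

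**Lemma 3.** *Fix $0<\lambda<1$. If a set $S$ contains $c+\lambda(x-c)+\sqrt{\lambda h}\,\xi$ with probability at least $1/2$, then*
$$\Pr(x+\sqrt h\,\xi\in S)\ge e^{-d\mathcal K-o(d)},\qquad \mathcal K=\tfrac12\big[\lambda-1-\log\lambda+(1-\lambda)^2|x-c|^2/h\big].$$

*Proof.* Under the first Gaussian law, its log-density ratio to the second, divided by $d$, differs from $\mathcal K$ by a term tending to zero in probability. So it is at most $\mathcal K+o(1)$ on a subset of $S$ of probability at least $1/4$. ∎

We say that the evidence is *flat* if, for all fixed $0<t<s$,
$$u_t(x)=u_s(x)+o_P(1)\qquad\text{at }x=y+\sqrt s\,\xi. \tag{F}$$
In words, understating the noise does not change the evidence at the exponential scale. Put $I(\tau)=(\log\tau+1/\tau-1)/2$.

**Lemma 4.** *Suppose that, for one choice of the sign and all fixed $t,t'>0$,*
$$\pm[u_{t'}(x)-u_t(x)]\le I(t'/t)+o_P(1)\qquad\text{at }x=y+\sqrt t\,\xi.$$
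*Then (F) holds.*

*Proof.* If $t\le s$, the point $y+\sqrt s\,\xi$ has the law of $y'+\sqrt t\,\xi$, where $y'$ is independent of $\xi$ and bounded with probability tending to one. So the hypothesis holds at this point for all $t,t'\le s$. Exchanging $t$ and $t'$ gives $|u_t-u_{t'}|\le C(t-t')^2+o_P(1)$ on any compact subinterval of $(0,s]$. Sum over a fixed partition, then let its mesh tend to zero. ∎

## 5 Boundary geometry

Sections 5.1 to 5.3 assume (F) and prove (V) and (T). Section 5.4 computes the evidence when (V) and (T) hold.

### 5.1 Volume condition

Let $x=y+\sqrt s\,\xi$ and $t<s$. Use (4.3) with $t'=\min(2t,s)$. By (F) and the Markov inequality,
$$\Pi_t(|x-Y|\le2\sqrt t\,|\,x)=1-o_P(1). \tag{5.1}$$
Thus $\pi\ge f_t(x)/2$ somewhere in $B(x,2\sqrt t)$, with probability tending to one. By (3.2),
$$\min_{B(x,2\sqrt t)}\log N\le u_t(x)+o_P(1). \tag{5.2}$$

For $0<s<1$, let $\omega(s)$ be the infimum of the numbers $c$ such that
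$$\sup_{|y|^2=1-s}\Pr[u_s(y+\sqrt s\,\xi)>c]\to0 .$$
By (F), $u_s$ can be replaced here by $u_t$ for any fixed $t\le s$. By (4.2), $\omega(s)\le I(s)$.

Put $h=s/2$, $\lambda=1-h$, $t=\lambda h$, and $s'=s+s(1-s)/2$. Let $|y|^2=1-s$ and $x=y+\sqrt s\,\xi$. Let $x'=\lambda x+\sqrt{\lambda h}\,\xi'$, where $\xi'$ is an independent copy of $\xi$. Then $x'/\sqrt\lambda$ has the law of $y'+\sqrt{s'}\,\xi$ with $|y'|^2=1-s'$. By (4.1), $x'$ belongs, with probability tending to one, to
$$S=\{z\in2B:\ u_t(z)\le\omega(s')+\tfrac12\log\lambda+\varepsilon\}.$$

Apply Lemma 3 conditionally on $x$, with $c=0$. Since $|x|^2=1+o_P(1)$, the cost is $\mathcal K=-\frac12\log\lambda+o_P(1)$. From $f_{h+t}=f_t*\gamma_h$ and Lemma 1,
$$u_{h+t}(x)\le\omega(s')+\varepsilon+o_P(1).$$
Since $h+t\le s$, we obtain $\omega(s)\le\omega(s')$. The iterates of $s\mapsto s'$ tend to one, and $I(1)=0$. Therefore $\omega(s)\le0$ for every $s$.

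Now use (5.2) with $t=s/2$ and $y=\sqrt{1-s}\,\nu$, where $\nu$ is a unit vector. For large $d$, every such $\nu$ is within $5\sqrt s$ of $(1+\varepsilon)K$. Comparing support functions gives $(1+\varepsilon)r\ge1-5\sqrt s$. This proves (V). From now on, $N$ is 2-Lipschitz.

### 5.2 Maximum principle

Fix $0<a\le1$ and set
$$v=\log\max(N,a),\qquad v_t=-\frac1d\log(e^{-dv}*\gamma_t).$$
The function $v$ is $\Lambda$-Lipschitz for any $\Lambda\ge2/a$. Differentiation gives
$$\partial_tv_t=\frac{\Delta v_t}{2d}-\frac{|\nabla v_t|^2}2,\qquad|\nabla v_t|\le\Lambda,\qquad\nabla^2v_t\le\frac{\mathrm{Id}}t. \tag{5.3}$$
Gaussian concentration gives $|v_t-v|\le\Lambda\sqrt t+\Lambda^2t/2$.

For $t<s$ and $x=y+\sqrt s\,\xi$, we claim that
$$v_t(x)=v(x)+o_P(1)\quad\text{on the event that }N\ge a\text{ throughout }B(x,2\sqrt t). \tag{5.4}$$
Indeed, the definition of $u_t$ gives $u_t(x)\le\max_{B(x,2\sqrt t)}\log N+o(1)$. Use this bound and (5.2) at an arbitrarily small variance, and return to $t$ by (F). This yields $u_t(x)=\log N(x)+o_P(1)$ when $N(x)\ge a$.

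Next, $e^{-dv}=d\int_a^\infty\tau^{-d-1}\mathbf 1_{\tau K}\,\mathrm d\tau$. Hence $e^{-dv_t}\le(d/a)\int g$, and $v_t\ge u_t-o(1)$ by the proof of Lemma 1. Conversely, $e^{-dv}\ge e^{-o(d)}\pi$ on $B(x,2\sqrt t)$, so (5.1) gives $v_t(x)\le u_t(x)+o_P(1)$. This proves (5.4).

Equation (5.4) is an approximate mean-value property of $e^{-dv}$. It holds only at points containing fresh noise, so the classical maximum principle does not apply. The next lemma replaces it. The use of touching functions is borrowed from the theory of viscosity solutions [Crandall et al. (1992)].

**Lemma 5.** *Fix positive $R,\rho,\kappa$, and $\Lambda\ge2/a$. For large $d$, there are no $z\in RB$ and $\varphi\in C^2(H)$ such that*

- *$\varphi\le v$ and $\|\nabla^2\varphi\|\le\Lambda$ everywhere, and $\varphi(z)=v(z)$;*
- *$N\ge a$ and $\Delta\varphi/d-|\nabla\varphi|^2\ge\kappa$ on $B(z,\rho)$.*

*Proof.* Suppose that they exist along a subsequence. Put $p=\nabla\varphi(z)$; the touching implies $|p|\le\Lambda$. Let $x_s$ be the Brownian motion started at $z$, with drift $-p$ and covariance $s\,\mathrm{Id}/d$. Set
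$$W_d(s)=\mathrm E(v-\varphi)(x_s)\ge0,\qquad0\le s\le s_0.$$
Here $s_0<1$ is a small constant, chosen so that $\Lambda\sqrt{s_0}\le1/2$, $16\Lambda s_0\le\rho$, and $2\sqrt{s_0}+4\Lambda s_0\le\rho/2$. Then $|x_s-z|\le2\sqrt s$ with probability tending to one. By (5.4) and the boundedness of $v_t-v$,
$$\mathrm E|v_t-v|(x_s)\to0\qquad(0<t<s\le s_0). \tag{5.5}$$

*Growth of $W_d$.* Take $0<s_1<s_2\le s_0$ and $s_2<T<2s_1$. By the Itô formula and (5.3), the drift of $v_{T-s}(x_s)$ is $\frac12|\nabla v_{T-s}-p|^2-\frac12|p|^2$. In $B(z,\rho)$, the drift of $\varphi(x_s)$ is
$$\Delta\varphi/(2d)-\langle p,\nabla\varphi\rangle\ge\tfrac12\kappa-\tfrac12|p|^2 .$$
The complement of the ball contributes $o(1)$ in expectation, because $\nabla^2\varphi$ is bounded. Subtracting, and using (5.5) at both ends,
$$W_d(s_2)-W_d(s_1)\le\frac12\int_{s_1}^{s_2}\Big[\mathrm E|\nabla v_{T-s}(x_s)-p|^2-\kappa\Big]\mathrm ds+o(1). \tag{5.6}$$

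*Gradient bound.* For $t\le s_0$, we first show that
$$v_t\ge\varphi-(\log2)/d\quad\text{on }B(z,\rho/2). \tag{5.7}$$
Split the convolution defining $e^{-dv_t}$ at displacement $\rho/2$. The inner part is at most $e^{-d\varphi}$, because $v\ge\varphi$ and $e^{-d\varphi}$ is superharmonic in $B(z,\rho)$. For $|h|>\rho/2$, we have $\Lambda|h|\le|h|^2/(4t)-\rho^2/(32t)$. So the outer part is at most $e^{-dv}\,2^{d/2}e^{-d\rho^2/(32t)}\le e^{-d\varphi}$. This proves (5.7).

Let $t<s\le s_0$ and $|x-z|\le2\sqrt s$, and put $h=\nabla(v_t-\varphi)(x)$. Then $|h|\le4\Lambda$, so $x-th\in B(z,\rho/2)$. By (5.7) and the Hessian bounds,
$$-\frac{\log2}d\le(v_t-\varphi)(x-th)\le(v_t-\varphi)(x)-\frac t2(1-\Lambda t)|h|^2 .$$
Also, $|\nabla\varphi(x)-p|\le2\Lambda\sqrt s$. Taking expectations and using (5.5),
$$\tfrac12\mathrm E|\nabla v_t(x_s)-p|^2\le W_d(s)/t+C\sqrt s+o(1), \tag{5.8}$$
where $C$ depends only on $\Lambda$. Reduce $s_0$ so that $C\sqrt{s_0}\le\kappa/4$.

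*Contradiction.* The $W_d$ vanish at zero and are uniformly $\frac12$-Hölder. A subsequence converges uniformly to some $W\ge0$. Since $|\nabla v_t-p|\le2\Lambda$, summing (5.6) over consecutive intervals gives $W(s)\le2\Lambda^2s$.

Insert (5.8) into (5.6), which is allowed because $T-s<s$. In the limit,
$$W(s_2)-W(s_1)\le\int_{s_1}^{s_2}\Big[\frac{W(s)}{T-s}-\frac\kappa4\Big]\mathrm ds .$$
Let $T\uparrow2s_1$ and then $s_2\downarrow s_1$. The upper right derivative of $W$ is at most $W(s)/s-\kappa/4$. Hence $W(s)/s+(\kappa/4)\log s$ is nonincreasing, and
$$W(s)/s\ge(\kappa/4)\log(s_0/s).$$
For small $s$, this contradicts $W(s)\le2\Lambda^2s$. ∎

### 5.3 Tube condition

We compare $e^{-dv}$ with a regularized Newtonian potential. Fix $0<\varepsilon\le1/2$, and put
$$L=(1+2\varepsilon)aK,\qquad\delta=\varepsilon^2a,\qquad\alpha=\varepsilon\delta^2/6,\qquad k=(1+\alpha)d,$$
$$\Phi(x)=\frac1{a^d\operatorname{vol}B}\int_L(\delta^2+|x-z|^2)^{-k/2}\,\mathrm dz,\qquad\psi=-\frac1d\log\Phi .$$
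Differentiating the kernel gives $|\nabla\psi|\le1/\delta$, $\nabla^2\psi\le2\delta^{-2}\mathrm{Id}$, and $\Delta\Phi\le k(k+2-d)\delta^{-2}\Phi$. For large $d$, the last bound yields
$$\Delta\psi/d-|\nabla\psi|^2=-\Delta\Phi/(d^2\Phi)\ge-\varepsilon/2. \tag{5.9}$$

We need the following form of the Borell–Brascamp–Lieb theorem [Borell (1975); Brascamp and Lieb (1976)]. If $F$ is positive and convex on $H\times L$ and $k>d$, then $[\int_LF(x,z)^{-k}\mathrm dz]^{-1/(k-d)}$ is convex in $x$. With $F=(\delta^2+|x-z|^2)^{1/2}$, it shows that $e^{\psi/\alpha}$ is convex. Hence $\nabla^2\psi\ge-\mathrm{Id}/(\alpha\delta^2)$, and $\|\nabla^2\psi\|$ is bounded independently of $d$.

If $N(x)\le(1+\varepsilon)a$, then $B(x,\varepsilon a/2)\subset L$, so $\Phi(x)\ge a^{-d}(1+4\varepsilon^2)^{-d/2}$. Thus
$$\psi\le\log a+\varepsilon\quad\text{on }(1+\varepsilon)aK. \tag{5.10}$$
Since $\operatorname{vol}K=\operatorname{vol}B$, we also have
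$$\psi(x)\ge(1+\alpha)\log\operatorname{dist}(x,L)-2\varepsilon. \tag{5.11}$$

We claim that, for large $d$,
$$v(x)-\psi(x)+\varepsilon|x|^2\ge-\varepsilon\quad\text{for all }x. \tag{5.12}$$
Otherwise, the left-hand side attains a minimum $c<-\varepsilon$ at a point $z$. By (5.10), $N(z)>(1+\varepsilon)a$. From $\psi(z)\le\log a+\varepsilon+|z|/\delta$, we get $|z|\le1/(\varepsilon\delta)$.

The function $\varphi=\psi-\varepsilon|x|^2+c$ touches $v$ from below at $z$. Since $v(\lambda z)=v(z)+\log\lambda$ for $\lambda$ near one, $\langle z,\nabla\varphi(z)\rangle=1$. So $N\ge a$ and $\langle x,\nabla\varphi\rangle\ge3/4$ in a ball around $z$ whose radius does not depend on $d$. In that ball, by (5.9),
$$\frac{\Delta\varphi}d-|\nabla\varphi|^2=\frac{\Delta\psi}d-|\nabla\psi|^2-2\varepsilon+4\varepsilon\langle x,\nabla\varphi\rangle+4\varepsilon^2|x|^2\ge\frac\varepsilon2 .$$
This contradicts Lemma 5 and proves (5.12).

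If $x\in K\cap RB$, then $v(x)\le0$. Since $L\subset2aK$, (5.11) and (5.12) give
$$\operatorname{dist}(x,2aK)\le e^{\varepsilon(3+R^2)} .$$
As $a$ and $\varepsilon$ are arbitrarily small, (T) follows.

### 5.4 Evidence of a tube

Define
$$G(n,t)=\min_{\tau\ge t}\tfrac12(\log\tau+n^2/\tau-1).$$
This function is continuous and nondecreasing in $n\ge0$ and $t>0$. It equals $\log n$ when $t\le n^2$, and $\partial_tG=(1-n^2/t)_+/(2t)$.

**Lemma 6.** *If (V) and (T) hold, then $u_t(x)=G(N(x),t)+o(1)$.*

*Proof.* By homogeneity, (T) has the following consequence. For fixed $\varepsilon,R$ and large $d$, every $z\in RB$ admits a point $c$ with
$$N(c)\le\varepsilon,\qquad|z-c|\le N(z)+\varepsilon. \tag{5.13}$$
(Take $c=z$ if $N(z)\le\varepsilon$. Otherwise, apply (T) to $z/N(z)$.) Put $n=N(x)$.

*Upper bound.* Take $c$ as in (5.13) for $z=x$, and fix $0<\lambda<1$. With probability tending to one, $c+\lambda(x-c)+\sqrt{\lambda t}\,\xi$ lies in $aK$, where $a=2\varepsilon+[\lambda^2(n+\varepsilon)^2+\lambda t]^{1/2}$. Apply Lemma 3 and let $\varepsilon\to0$. We obtain
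$$u_t(x)\le\tfrac12\big[\log(\lambda n^2+t)+(1-\lambda)^2n^2/t+\lambda-1\big]+o(1).$$
The main term is continuous for $\lambda\in[0,1]$ and equals $G(n,t)$ at $\lambda=(1-t/n^2)_+$. A finite grid of values of $\lambda$ gives the bound uniformly.

*Lower bound.* If $a\le\varepsilon$, then $\operatorname{dist}(x,aK)\ge n':=r(n-\varepsilon)_+$. Bounding the integrand of $g$ by its maximum gives $g(a)\le e^{-dG(n',t)+o(d)}$.

Now let $a\ge\varepsilon$, with $\varepsilon<1$. Choose a constant $R'$ such that $\varepsilon^{-d}\Pr(|x+\sqrt t\,\xi|>R')\le e^{-dG(n,t)}$. Take a maximal $\varepsilon^2$-separated set $\{c_j\}$ in $\varepsilon^4K$. Since $rB\subset K$, comparing volumes shows that it has at most $(2\varepsilon^2+1/r)^d$ points. Moreover, $|x-c_j|\ge n'$. By (5.13) with tolerance $\varepsilon^4$, the balls $B(c_j,\rho)$ with $\rho=a+2\varepsilon^2$ cover $aK\cap R'B$.

The indicator of $B(c,\rho)$ is at most $\exp[d/2-d|z-c|^2/(2\rho^2)]$. Integrating this bound gives
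$$\Pr[x+\sqrt t\,\xi\in B(c,\rho)]\le\Big(\frac{e\rho^2}{\rho^2+t}\Big)^{d/2}\exp\Big[-\frac{d|x-c|^2}{2(\rho^2+t)}\Big]\le\rho^de^{-dG(|x-c|,t)} .$$
Therefore, for all $a\ge\varepsilon$,
$$g(a)\le(2\varepsilon^2+1/r)^d(1+2\varepsilon)^de^{-dG(n',t)}+e^{-dG(n,t)} .$$
Let $d\to\infty$ and then $\varepsilon\to0$. ∎

Finally, for every shape,
$$N(y+\sqrt s\,\xi)\ge\sqrt s-o_P(1). \tag{5.14}$$
Indeed, the probability that $y+\sqrt s\,\xi\in aK$ and $|\xi|^2\ge1-\varepsilon$ is at most the volume of $aK$ times the largest density on that event. This product is $(a^2e^\varepsilon/s)^{d/2}e^{o(d)}$, which vanishes if $a^2<se^{-\varepsilon}$.

## 6 Paradox analyses

### 6.1 Stein paradox

#### 6.1.1 Problem statement

At $x=y+\xi$, the frequentist estimate $|x|^2-1$ of $|y|^2$ is consistent. By Lemma 2, the posterior agrees with it exactly when the squared residual $|x-Y|^2$ is close to one. We must determine when this happens.

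#### 6.1.2 Solution

Assume statement 4 of the theorem, and put $n=N(x)$. By Lemma 6, the right-hand side of (4.3), with $t=1$, is
$$G(n,1)-G(n,t')+\tfrac12\log t'+o(1).$$
As a function of $1-1/t'$, its main term vanishes at zero and has derivative $\frac12\min(1,n^2)$ there, uniformly for bounded $n$. The Markov inequality on both sides shows that $|x-Y|^2$ concentrates at $\min(1,n^2)$. So, for all bounded data, the posterior of $|Y|^2$ concentrates at
$$|x|^2-\min\{1,N(x)^2\}.$$
By (5.14), at $x=y+\xi$ this is $|y|^2+o_P(1)$. Statement 2 follows, and it implies statement 1 by (4.4).

Conversely, assume statement 1. Lemma 2 gives $\mathrm E_{\Pi_1}|x-Y|^2=1+o_P(1)$. The Jensen inequality in (4.3) then gives
$$u_{t'}(x)-u_1(x)\le I(t')+o_P(1).$$
By (4.1), the hypothesis of Lemma 4 holds with the plus sign. Hence (F) holds, and Section 5 gives statement 4.

### 6.2 Neyman–Scott paradox

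#### 6.2.1 Problem statement

Let $X$ and $X'$ be the vectors of half-sums and half-differences of the pairs. They are independent, with means $\mu$ and zero and common variance $\sigma^2=\zeta/2$. Let $s$ be the true value of $\sigma^2$. Then $x=PX/\sqrt d=y+\sqrt s\,\xi$ and $|X'|^2/d\to s$. The differences alone identify $s$. The issue is whether the evidence supplied by $x$ displaces the posterior.

#### 6.2.2 Solution

By scaling, the Jeffreys prior of $(b,a,\sigma)$ has the form $\sigma^{-3}\tilde w(a/\sigma)$. The $b$ score is again orthogonal to the others. At $\sigma=1$, the differences add $2m$ to the $\sigma\sigma$ entry of the Fisher matrix, while $X$ contributes at most $2m$. The determinant of the $(a,\sigma)$ block therefore lies between $2mJ_{aa}$ and $4mJ_{aa}$. Hence $2m\,w^2\le\tilde w^2\le4m\,w^2$.

Integrate out $b$ and $a$. Within a factor $\sqrt2$, the posterior density of $t=\sigma^2$ is proportional to
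$$t^{-d-2}\,e^{-|X'|^2/(2t)}\,f_1(x/\sqrt t). \tag{6.1}$$
By Lemma 1 and (4.1), uniformly for $t$ in a compact set, this equals
$$\exp\big\{-d\,[u_t(x)+I(t/s)+\tfrac12+o_P(1)]\big\}. \tag{6.2}$$
At unit variance, $g(a)\le\min(e^{d/2+o(d)},a^{-d})$ for all $x$. So (3.2) gives $f_1\le e^d$ everywhere. It follows that (6.1) is integrable, and that the posterior mass outside a large fixed interval $[1/R,R]$ is $o_P(1)$.

Assume statement 4. By Lemma 6 and (5.14), $u_t(x)\ge u_s(x)-o_P(1)$ uniformly on that interval, because $G(n,\cdot)$ is minimal on $(0,n^2]$. The function $I(t/s)$ has its unique minimum at $t=s$, and $u_t$ is uniformly Lipschitz in $t$. Hence (6.2) concentrates at $s$, which is statement 3.

Conversely, assume statement 3. Compare the posterior masses of equal small intervals around $s$ and around a fixed $t$. By (6.2) and the Lipschitz bound,
$$u_s(x)-u_t(x)\le I(t/s)+o_P(1).$$
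Lemma 4 applies with the minus sign, and Section 5 gives statement 4. The theorem is proved. ∎

### 6.3 Gate prior

The gate prior corresponds to $D=[-\kappa,\kappa]^m$. Here $\operatorname{vol}K=(2\kappa)^d\sqrt m$, so our normalization gives $\kappa\le C/\sqrt d$. The support function of $K$ in the direction $(1,-1,0,\dots,0)/\sqrt2$ equals $\sqrt2\,\kappa$. Thus $r\to0$, and (V) fails.

The Gaussian substitute of Mana and Palmisano behaves differently. Its prior for $y$ is $\operatorname{vol}B\int a(1+a^2)^{-3/2}\gamma_{a^2}(y)\,\mathrm da$. By the Stirling formula, this satisfies (3.2) with $K=B$. The substitution therefore amounts to replacing the cube by a ball.

The gate can miss almost all the power, even when the amplitudes stay bounded.

**Proposition.** *Given $\theta_0,\varepsilon>0$, there is $0<p<1$ with the following property. Let $\lfloor pm/2\rfloor$ means equal $\theta_0/\sqrt p$, as many equal $-\theta_0/\sqrt p$, and the others vanish. Then the true power tends to $\theta_0^2$, but the posterior probability of $\theta^2>2\varepsilon$ under the gate prior tends to zero in probability.*

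*Proof.* Lemma 1 gives $f_1(x)\ge e^{-o(d)}\gamma_1(x)\operatorname{vol}B$. By (3.2), the posterior mass outside $AK$ vanishes for a constant $A$ depending only on $\theta_0$.

The entries of any $z\in AK$ are at most $CA/\sqrt d$ in modulus, so $|\langle y,z\rangle|\le C'A\theta_0\sqrt p$. The posterior mass of $S=\{z\in AK:|z|^2>\varepsilon\}$ is therefore at most
$$\frac{e^{C'A\theta_0\sqrt p\,d+o(d)}}{\operatorname{vol}B}\int_S\pi(z)\frac{\gamma_1(\xi-z)}{\gamma_1(\xi)}\,\mathrm dz .$$
Restrict to the event $|\xi|^2\le1+\varepsilon/2$, whose probability tends to one. On it, the ratio in the integrand has expectation $\Pr(|z+\xi|^2\le1+\varepsilon/2)\le e^{-c(\varepsilon)d}$, with $c(\varepsilon)>0$. Also, $\int_{AK}\pi\le e^{o(d)}\operatorname{vol}B$ by (3.2).

Choose $p$ so that $C'A\theta_0\sqrt p<c(\varepsilon)$. Then the mass of $S$ vanishes. The posterior of $\bar\mu$ concentrates at zero, which completes the proof. ∎

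### 6.4 Other boundaries

Every symmetric convex $K\subset H$ of subexponential eccentricity is the projection of a prism satisfying (2.1). In the examples we drop the normalization of the volume. Condition (V) then says that the volume radius $(\operatorname{vol}K/\operatorname{vol}B)^{1/d}$ is asymptotic to the inradius.

**Bounded eccentricity.** Suppose that the ratio of the circumradius of $K$ to its inradius stays bounded. Then consistency holds if and only if this ratio tends to one. Necessity follows by taking $R$ in (T) larger than the circumradius, and sufficiency is immediate.

**$\ell_p$ balls.** If $D$ is the unit ball of $\ell_p^m$, with $1\le p<\infty$ fixed, only $p=2$ works. The chords of $D$ are at most $2\sqrt m$ long, so the volume radius of $K$ is at least $(c_p+o(1))m^{1/2-1/p}$, where
$$c_p=2\Gamma(1+1/p)(pe)^{1/p}/\sqrt{2\pi e}.$$
For $p>2$, the inradius is at most $\sqrt2$, so (V) fails. For $p<2$, a balanced vector of signs shows that the inradius is at most $(1+o(1))m^{1/2-1/p}$. In this case $c_p>1$. Indeed, the logarithm of its numerator is the maximum entropy of a variable with $p$-th absolute moment at most one, and the standard Gaussian satisfies this constraint strictly.

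**Ellipsoids.** Let $K$ have semi-axes $1=l_1\le\dots\le l_d$. Consistency holds if and only if $\sum\log l_i=o(d)$ and every compact subset of $(1,\infty)$ eventually contains no $l_i$. The first condition is (V). The second follows by applying (T) to the ends of the axes. Conversely, it gives (T) on splitting a point along the axes with $l_i\le1+\varepsilon$ and those with $l_i\ge R/\varepsilon$. Thus, doubling one axis of a ball brings both paradoxes back, whereas multiplying it by $d$ does not.

**A twisted tube.** These examples suggest that every consistent boundary is close to a cylinder $B+E$, with $E$ a subspace. This is false.

Let $k=\lfloor\sqrt d\rfloor$ and $\ell=\log k$. For $y\in\mathbb R^k$, put $\Omega(y)_i=y_i\log(|y|/|y_i|)$, with value zero if $y_i=0$. Splitting the entries at $|y|/k$ gives $|\Omega(y)|\le2\ell|y|$. Kalton and Peck (1979) proved that $|y|+|z-\Omega(y)|$ is equivalent to a norm, with constants independent of $k$. Hence there are an absolute constant $C\ge1$ and a norm on $\mathbb R^{2k}\subset H$ such that
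$$C^{-1}\|(y,z)\|\le|y|+|\ell z-\Omega(y)|\le C\|(y,z)\| .$$
Let $Q$ be its unit ball, and set $K=B+\sqrt\ell\,Q$.

Since $Q\subset3CB\cap\mathbb R^{2k}$, we have $\operatorname{vol}K\le e^{O(k\log d)}\operatorname{vol}B$, so (V) holds. A point of $K\cap RB$ is within distance one of some $(y,z)\in\sqrt\ell\,Q$ with $|y|\le R+1$. The latter is within $C/\sqrt\ell$ of $(y,\Omega(y)/\ell)$, where $N\le C(R+1)/\sqrt\ell$. So (T) holds, and this boundary removes both paradoxes.

Suppose that $N=\operatorname{dist}(\cdot,E)+o(1)$ uniformly on $B$, for some subspaces $E$. For the coordinate vectors, $N(e_i,0)\le C/\sqrt\ell$. If the entries of $y$ are $\pm k^{-1/2}$, then $\Omega(y)=\ell y/2$, so $\|(y,0)\|\ge\ell/(2C)$. On $K\cap\mathbb R^{2k}$, the norm $\|\cdot\|$ is at most $5C\ell$. Hence $N(y,0)\ge1/(10C^2)$.

We conclude by the usual averaging over signs. The mean of $\operatorname{dist}((y,0),E)^2$ over the signs equals the mean of $\operatorname{dist}((e_i,0),E)^2$ over $i$. The first is bounded away from zero and the second tends to zero, a contradiction.

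## 7 Conclusions

Bounding the means and applying the Jeffreys rule at every level does not by itself ensure consistency. For symmetric convex boundaries satisfying (2.1), with consistency required uniformly over means of bounded power:

- a boundary removes the Stein paradox if and only if it removes the Neyman–Scott paradox;
- this happens exactly when its projection on the contrasts satisfies (V) and (T);
- the gate prior fails, and its Gaussian substitute succeeds in the Stein problem because it acts as a spherical boundary;
- the consistent boundaries include bodies that stay away from every cylinder.
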